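# Equivariant Rewiring Removes Long-Range but Not Short-Range Oversquashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewiring and virtual nodes are the usual remedies for oversquashing in Message Passing Neural Networks (MPNNs). In the Two-Radius problem of Mishayev et al., symmetry makes additional central nodes useless. We ask how much communication an MPNN needs when its graph may be rewired in any way that respects graph isomorphism.

The answer separates long range from short range. Every connected $n$-node graph of bounded degree has such a rewiring with $n^{1+o(1)}$ nodes, degree $n^{o(1)}$ and Cheeger constant $n^{-o(1)}$. On it, an MPNN transfers labels along any permutation by sending $n^{1+o(1)}$ bits. Without virtual nodes, $\Omega(n^{3/2}/\log n)$ bits can be necessary. On the Two-Radius problem, every such rewiring needs $\Omega(n^2)$ bits, at any depth, even to beat random guessing by a constant. More generally, a rewiring that keeps $\gamma^n$ symmetries of the targets needs $\Omega(\gamma n)$ bits for an exact solution, which is tight up to logarithmic factors.

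## 1 Introduction

Oversquashing [2] occurs when an MPNN must pass more information through some nodes than their features can hold. Mishayev, Sverdlov, Amir and Dym [1] showed that this can happen at distance two. In their Two-Radius problem, $n$ sources send labels to $n$ targets through $k$ central nodes. Increasing $k$ improves connectivity but does not help, because the central nodes are symmetric and carry identical features.

That particular obstruction disappears if the central nodes get distinct embeddings. A second symmetry remains: the targets are interchangeable, so a rewiring computed from the graph alone must treat them alike. This leads to our question. *Can oversquashing be removed cheaply by a rewiring that does not depend on how the nodes are numbered?*

Our main result is that it can on every connected graph of bounded degree. This class contains the rings and trees of the standard long-range benchmarks. The claim is easy for graphs without symmetries, where an expander can be laid over a canonical ordering. In general there may be exponentially many automorphisms, and each new edge brings all its images with it. Our construction rests on an approximate version of Sylow's theorem for a finite set of primes.

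For the Two-Radius problem the answer is negative. No arrangement of virtual nodes that respects the symmetry avoids the quadratic cost of a transformer. We also determine how the cost falls as symmetry is given up.

### 1.1 Related Work

**Capacity bounds.** Loukas [4] brought cut arguments from distributed computing to MPNNs. Theorem 2 of [1] bounds the feature dimension of identical central nodes, and Marcoccia [3] extends it to global memories with separately addressable rows. Both bounds concern hubs that are connected to all targets. Ours allow any wiring, including hierarchies of low-degree virtual nodes.

**Expander rewiring.** Expander Graph Propagation [5] and Exphormer [6] add an expander to the input, and Abboud and Wallheimer [7] embed any graph in an expander of comparable size. These constructions order the nodes arbitrarily or at random, and in general destroy automorphisms. We know of no earlier almost-linear construction that preserves them.

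**Symmetric computation.** Lower bounds for symmetric circuits [8, 9] use the fact that a gate with a small orbit is fixed by every permutation that fixes a few points. This approach has recently been applied to invariant networks [10]. The fully symmetric case of Theorem 2 is in the same spirit. Its general case covers every permutation group.

**Tools.** We use Luks's analysis of bounded-degree graphs [11], order bounds for permutation groups [12, 13], the structure theorem of Tessera and Tointon [14], and deterministic expander routing [17]. Lemma 5 combines Luks's recursion with standard Clifford theory. The final construction borrows from fat-trees [15] and from the random generators of Alon and Roichman [16].

### 1.2 Notation and Preliminaries

Logarithms are to base 2. A *rewiring* of $G=(V,E)$ is a graph $G^+$ on a node set $V^+\supseteq V$. It may add and delete edges, and it is chosen before the input features are seen. The new nodes are *virtual*. Each has a fixed *type*, which is its initial feature.

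The rewiring is *equivariant* if every automorphism of $G$ extends to a type-preserving automorphism of $G^+$. Any deterministic rule that commutes with renumbering has this property. Conversely, an equivariant rewiring defines such a rule on the isomorphism class of $G$, since two isomorphisms differ by an automorphism.

An MPNN on $G^+$ computes
$$h_v^{j+1}=\phi_j\big(h_v^j,\psi_j(\{h_u^j\mid u\in\mathcal N_v\})\big),$$
where $h^0_v$ encodes the input or type of $v$, and the output is read from the last feature. Features are bit strings whose lengths may depend on the node and the layer, but not on the input. The functions $\phi_j,\psi_j$ are arbitrary.

The *load* $w(v)$ is the total length of the features of $v$ over all layers, and $w(Z)=\sum_{v\in Z}w(v)$. Each feature is sent to all neighbors, so we define
$$\mathrm{cost}=\sum_{v\in V^+}\deg(v)\,w(v).$$
At uniform width, this is proportional to edges × layers × width. Our lower bounds remain valid if each node has its own update functions and can tell its neighbors apart.

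Labels are arbitrary elements of $\{1,\dots,L\}$, as in the experiments of [1], and $2\le L\le n$. The Cheeger constant is the minimum of $|\partial Z|/|Z|$ over nonempty sets $Z$ of at most half the nodes, where $\partial Z$ is the set of edges leaving $Z$.

## 2 Equivariant Rewiring: Long Range and Short Range

In the **Full Transfer** task on an $n$-node graph, every node is both a source and a target. Node $v$ receives an identifier $\iota_v$, a query $\kappa_v$ and a label $\ell_v$, where $\iota$ and $\kappa$ are bijections onto $\{1,\dots,n\}$. It must output the label of the node $u$ with $\iota_u=\kappa_v$.

We begin with graphs of bounded degree. Their balls of bounded radius have bounded size, so any growing bottleneck comes from long-range communication.

**Theorem 1.** *For every $\Delta$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every connected graph $G$ with $n$ nodes and maximum degree at most $\Delta$ has an equivariant rewiring $G^+\supseteq G$ with*

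- *at most $Cn^{1+\varepsilon}$ nodes,*
- *maximum degree at most $Cn^{\varepsilon}$, and*
- *Cheeger constant at least $n^{-\varepsilon}/C$.*

*A single deterministic MPNN, depending only on $n,\Delta,\varepsilon$, solves Full Transfer exactly on all these rewirings. It has at most $Cn^\varepsilon$ layers and $Cn^\varepsilon$ bits per feature. In particular, cost $n^{1+o(1)}$ suffices for fixed $\Delta$.*

*Proof idea.* A shortcut from $u$ to $v$ is expensive when the stabilizer of $u$ moves $v$ to many places. Suppose, however, that both stabilizers lie, up to small index, in a group $F$ whose order has only small prime factors. We then climb from $\{u\}$ to the orbit $Fu$ through nested sets whose images overlap little, cross to $Fv$, and descend to $\{v\}$. These sets and their images become virtual nodes.

An approximate Sylow theorem shows that a few conjugacy classes of groups $F$ serve all nodes. Combined with [14], this connects any two nodes by few crossings. Finally, we replace each node by a small expander whose size reflects the traffic through it. The full proof is in Appendix A. ∎

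### 2.1 The Two-Radius Problem

The graph $\mathcal G_{n,k}$ has a set $S$ of $n$ sources, a set $T$ of $n$ targets, and $k$ central nodes adjacent to all of them. The sources carry distinct identifiers, and the targets carry the same identifiers in some order. Each target must output the label of the source that shares its identifier.

**Theorem 2.** *Let $G^+$ be any rewiring of $\mathcal G_{n,k}$, and let $\gamma^n$ be the number of permutations of $T$ that extend to automorphisms of $G^+$. Every MPNN that solves the Two-Radius problem on $G^+$ satisfies*
$$\mathrm{cost}\ge\tfrac1{15}\,\gamma n\log L .$$
*If $G^+$ is equivariant, then $\mathrm{cost}\ge\frac1{41}n^2\log L$.*

*Conversely, if $a\le n$ are powers of two, some rewiring with $\gamma\ge a/e$ admits an exact solution of cost $O(an\log^4n)$.*

The proof uses two standard facts.

**Lemma 1.** *Let $A,Z$ be disjoint node sets such that every edge leaving $A$ ends in $Z$. Suppose that in some instance, $j$ labels held in $A$ are requested outside $A$. Then every exact solution has $w(Z)\ge j\log L$.*

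*Proof.* Vary these labels and fix all other inputs. By induction on the layer, the features of $Z$ determine all features outside $A$. The outputs there take $L^j$ different values. ∎

**Lemma 2** (cf. [11]). *A group of automorphisms that fixes a node of a connected graph of maximum degree at most $d$ has a subnormal series whose factors embed in $\mathrm{Sym}(d)$.*

*Proof.* List the nodes, starting with the fixed one, so that each later node is adjacent to an earlier one. For each node in turn, pass to the kernel of the action on its neighbors. ∎

We also use Maróti's bound [13, Corollary 1.5]. If $d\ge4$, a permutation group of degree $m$ with no alternating composition factor of degree greater than $d$ has order at most $d!^{(m-1)/(d-1)}\le d^m$.

*Proof of Theorem 2.* Delete the set $Z$ of nodes of degree greater than $d$, and put $m=\mathrm{cost}/(d\log L)$. Then $w(Z)\le m\log L$. Each source has load at least $\log L$, so at most $m$ sources are deleted. By Lemma 1, every union $A$ of remaining components satisfies
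$$\min(|S\cap A|,\ |T\setminus A|)\le m. \tag{1}$$

We claim that if $m\le n/8$, then one component contains all but at most $m$ targets. By (1), it suffices to find a component with more than $m$ sources. If there were none, we could collect components until they held more than $m$, and at most $2m$, sources. The other components would hold at least $n-3m>m$ sources. By (1), both unions would contain at least $n-m$ targets, which is impossible.

Set $d_0=\lceil 8\,\mathrm{cost}/(n\log L)\rceil$ and $d_i=2^id_0$. Every source and target has positive degree and load at least $\log L$, so $\mathrm{cost}\ge2n\log L$. Hence
$$16\le d_0\le 8.5\,\mathrm{cost}/(n\log L).$$
Let $A_i$ be the component given by the claim for $d=d_i$. It misses at most $n/2^{i+3}$ targets. Since it contains a majority of them, $A_i\subseteq A_{i+1}$, and $A_i$ is invariant under the group $\Gamma$ of automorphisms of $G^+$ that preserve $T$.

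Let $T_0=T\cap A_0$ and $T_i=T\cap(A_i\setminus A_{i-1})$. These sets partition $T$, and
$$\sum_i i|T_i|=\sum_{i\ge0}|T\setminus A_i|\le n/4.$$

Let $\Gamma_0$ be the stabilizer of a target $t_0\in T_0$, and let $\Gamma_{i+1}$ be the pointwise stabilizer of $T\cap A_i$. Then $\Gamma_i/\Gamma_{i+1}$ is a permutation group on $T_i$. It is a quotient of the group induced by $\Gamma_i$ on the connected graph $A_i$, which fixes $t_0$. By Lemma 2 and Maróti's bound, its order is at most $d_i^{|T_i|}$. Therefore
$$\gamma^n\le n\prod_i d_i^{|T_i|}\le n\,2^{n/4}d_0^{\,n}.$$
Thus $\gamma\le1.72\,d_0\le15\,\mathrm{cost}/(n\log L)$. For an equivariant rewiring, $\gamma=(n!)^{1/n}\ge n/e$.

For the converse, replace the original edges by a hypercube on $2n$ virtual nodes of distinct types. Attach each source to its own hypercube node. Split the targets and the other $n$ hypercube nodes into groups of size $a$, and join corresponding groups completely. This keeps at least $(a!)^{n/a}\ge(a/e)^n$ permutations of $T$.

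The $j$-th hypercube node of a group takes the request with the $j$-th smallest identifier in that group. Bitonic sorting [18] by identifier places each request next to its source. The label is copied, and a second sort returns the requests to their starting nodes. This uses $O(\log^2n)$ layers, $O(\log n)$ bits per feature and $O(an+n\log n)$ edges. ∎

### 2.2 Accuracy on the Two-Radius Problem

The quadratic bound does not depend on asking for an exact solution.

**Theorem 3.** *Let $n\ge6$, let the identifiers be assigned uniformly at random, and let the labels be independent and uniform. On any equivariant rewiring of $\mathcal G_{n,k}$, the expected fraction of correct targets is at most*
$$\frac1L+\frac{1+2\sqrt{\mathrm{cost}}}{n}.$$

At cost $o(n^2)$, the advantage over guessing therefore tends to zero. The proof is in Appendix A.5.

## 3 Virtual Nodes and Transformers

One layer on the complete graph, which is the communication pattern of a transformer, solves the Two-Radius problem at cost $O(n^2\log n)$. By Theorem 2, this is optimal among equivariant rewirings, up to a constant factor when $L=n$ and a logarithmic factor in general. Virtual nodes thus give no polynomial saving on this problem.

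On bounded-degree graphs they do, because Theorem 1 fails without them.

**Theorem 4.** *For $n=4^s$ with $s\ge4$, there is a connected 4-regular graph on $n$ nodes for which solving Full Transfer on any equivariant rewiring without virtual nodes costs at least $n^{3/2}\log L/(8\log n)$.*

*Proof.* We use a Praeger–Xu graph [19]. Let $r=2^s=\sqrt n$. For $i\in\mathbb Z_r$, column $i$ consists of the $r$ assignments of bits to the window $\{i,\dots,i+s-1\}$. Nodes in consecutive columns are adjacent if they agree where their windows overlap. Rotations, and flips of the bit at any position, are automorphisms. Together they act transitively.

Suppose that an edge of the rewiring joins two columns with disjoint windows. Flips in the second window fix one endpoint and move the other over its whole column. By transitivity all degrees are at least $\sqrt n$, so the cost is at least $n^{3/2}\log L$.

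Otherwise every edge joins columns at cyclic distance less than $s$. Two opposite bands of $s$ columns then cut off between $n/4$ and $n/2$ nodes. By Lemma 1, the two bands have total load at least $\frac n4\log L$. There are $\lfloor r/2s\rfloor\ge\sqrt n/(2\log n)$ disjoint pairs of bands, and all degrees are positive. ∎

## 4 Conclusion

Among rewirings that respect isomorphism, transfer costs $n^{1+o(1)}$ on every connected graph of bounded degree, and $n^{2+o(1)}$ on the Two-Radius graph. A subquadratic solution of the latter must leave this model, for example by using a node order, random wiring, or wiring that depends on the features.

Theorem 1 is an existence result. It uses the classification of finite simple groups, its constant is ineffective because of [14], and it says nothing about training. We leave open whether the rewiring can be computed efficiently, whether polylogarithmic overhead suffices, and how the cost depends on $\Delta$.

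## A Proofs

Sections A.1–A.4 prove Theorem 1. All groups are finite, and in these sections $S$ denotes a simple group. For a set $\pi$ of primes, $m_\pi$ is the largest divisor of $m$ with all prime factors in $\pi$, and $m_{\pi'}=m/m_\pi$. A *$\pi$-group* is a group $H$ with $|H|=|H|_\pi$. Subscripts on groups denote setwise stabilizers. Implicit constants may depend on $\Delta$, on the fixed sets of primes, and on the parameters $\delta,\eta$.

### A.1 An Approximate Sylow Theorem

Fix a finite set $\pi$ of primes. Subgroups $F_1,\dots,F_s$ of a group $N$ form a *$J$-cover of size $s$* if every $\pi$-subgroup $H\le N$ satisfies $[H:H\cap F]\le J$ for some conjugate $F$ of some $F_i$.

**Lemma 3.** *Fix $0<\eta\le1/4$. Every sufficiently large nonabelian simple group $S$ satisfies $|S|_{\pi'}\ge|S|^{1/4}$ and has an $|S|^\eta$-cover by $O(1)$ $\pi$-subgroups.*

*Proof.* We use the classification. If $S=\mathrm{Alt}(m)$, then $|S|_\pi=2^{O(m)}\le|S|^\eta$. Both claims follow, with the trivial subgroup as the cover.

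Let $S$ be of Lie type over $\mathbb F_q$ in characteristic $p$, and let $r$ be the rank of the ambient algebraic group. The order formulas [20] give the following facts:

- $\log|S|=\Theta(r^2\log q)$;
- $|S|^{1/3}\le|S|_p\le|S|^{1/2}$;
- $|S|_{p'}$ divides a product of at most $r$ numbers $q^m-1$ with $m=O(r)$.

For a prime $\ell$ and an integer $a\ge2$, lifting the exponent gives
$$(a^m-1)_\ell\le m\,a^\ell. \tag{2}$$
Put $b=|S|_{\pi\setminus\{p\}}$. Taking $a=q$ gives $\log b=O(r\log(rq))$, so $b\le|S|^\eta$ once $r$ exceeds a constant $r_0$. If $r\le r_0$ and $p\in\pi$, taking $a=p$ gives $b\le(2\log q)^{O(1)}$, so again $b\le|S|^\eta$ for large $S$.

In these cases a Sylow $p$-subgroup (if $p\in\pi$) or the trivial subgroup (if $p\notin\pi$) is a $b$-cover. The first claim also follows for all $S$: we have $|S|_{\pi'}\ge|S|^{1/2-\eta}$ if $p\in\pi$, and $|S|_{\pi'}\ge|S|_p$ otherwise.

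It remains to find a cover when $r\le r_0$ and $p\notin\pi$. Write $S=\mathbf G^\sigma/Z$, where $\mathbf G$ is simply connected, $\sigma$ is a Steinberg endomorphism, and $Z$ is central of order prime to $p$. The preimage of a $\pi$-subgroup is a linear group of bounded dimension and of order prime to $p$. By Jordan's theorem, which applies under this coprimality condition, it has an abelian subgroup $A$ of bounded index.

An abelian group of semisimple elements of $\mathbf G^\sigma$ normalizes a $\sigma$-stable maximal torus $\mathbf T$ [21, II.5.16]. Hence $[A:A\cap\mathbf T^\sigma]$ is at most the order of the Weyl group. The same number bounds the number of $\mathbf G^\sigma$-classes of such tori [20]. The $\pi$-parts of the images of the groups $\mathbf T^\sigma$ therefore give an $O(1)$-cover of bounded size. ∎

**Lemma 4.** *For every $0<\delta\le1$ there is a finite set of primes $\rho\supseteq\pi$ such that every group $N$ has an $|N|_{\pi'}^{\delta}$-cover by at most $|N|_{\pi'}^{\delta}$ $\rho$-subgroups.*

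*Proof.* Let $c_\pi=\prod_{\ell\in\pi}\ell$, so that $(k!)_\pi\le c_\pi^k$. Recall that $|\mathrm{Out}(S)|=O(\log|S|)$. By Lemma 3 with $\eta=\delta/8$, there is $t$ such that every nonabelian simple $S$ with $|S|>t$ has a $J_S$-cover by at most $|S|_{\pi'}^\delta$ $\pi$-subgroups, where
$$c_\pi\,|\mathrm{Out}(S)|\,J_S\le|S|_{\pi'}^\delta. \tag{3}$$
Let $\rho$ consist of $\pi$ and all primes up to $t$. We use induction on $|N|$, the trivial group being clear. Let $W$ be a minimal normal subgroup of $N$.

**Case 1: $W$ is a $\rho$-group.** Take the preimages of a cover of $N/W$.

**Case 2: $W$ is an abelian $p$-group with $p\notin\rho$.** In each of these preimages, choose a complement to $W$. By the Schur–Zassenhaus theorem the complement exists, and every $\pi$-subgroup of the preimage lies in a conjugate of it. The complements therefore form a cover with the same parameters.

**Case 3: $W=S^k$ with $S$ nonabelian and $|S|>t$.** Let $K=C_N(W)$, a proper subgroup. The quotient $N/(W\times K)$ embeds in $\mathrm{Out}(S)\wr\mathrm{Sym}(k)$. For a $\pi$-subgroup $H$, the group $H_1=H\cap(W\times K)$ thus has index at most $(c_\pi|\mathrm{Out}(S)|)^k$ in $H$.

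Take all direct products of members of the covers of the $k$ simple factors and of $K$. There are at most $|W|_{\pi'}^\delta|K|_{\pi'}^\delta\le|N|_{\pi'}^\delta$ of them. The group $H_1$ lies in the product of its $k+1$ projections, each of which is a $\pi$-group. Covering the projections separately gives a conjugate $F$ of one of our products with
$$[H_1:H_1\cap F]\le J_S^k\,|K|_{\pi'}^\delta.$$
By (3), $[H:H\cap F]\le|N|_{\pi'}^\delta$. ∎

### A.2 Climbing an Orbit

Fix a finite set $\rho$ of primes. Lemma 3, applied to $\rho$, shows that there are only finitely many simple $\rho$-groups. By the theorem of Babai, Cameron and Pálfy [12], a primitive $\rho$-group of degree $a$ therefore has order at most $a^{c_0}$, where $c_0=c_0(\rho)$.

**Lemma 5.** *Let a $\rho$-group $A$ act by automorphisms on $W=S^k$, where $S$ is a simple $\rho$-group, possibly cyclic. There is a chain $1=W_0<\dots<W_k=W$ of normal subgroups of $W$, with factors $S$, in which each member has at most $f(k)=2^{c\log^2(2k)}$ images under $A$. Here $c=c(\rho)$.*

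*Proof.* Take $c\ge c_0$ and use induction on $k$. The case $k=1$ is trivial.

**Case 1: $A$ preserves a proper nontrivial normal subgroup $W'$.** Concatenate the chains for $W'$ and $W/W'$.

**Case 2: Case 1 fails, and $W$ is a direct product of $a\ge2$ nontrivial factors permuted by $A$.** Choose $a$ minimal. The action on the factors is then primitive, so its kernel has index at most $a^{c_0}$. Concatenate chains for the action of this kernel on the factors. Each member has at most $a^{c_0}f(k/a)\le f(k)$ images under $A$.

**Case 3: neither case applies.** Then $W=\mathbb F_p^k$, and we may assume that $A\le\mathrm{GL}_k(p)$ is a primitive linear group. We show that $|A|\le f(k)$, so that any chain will do. By Clifford's theorem every normal subgroup acts homogeneously. Hence abelian normal subgroups are cyclic, and $O_p(A)=1$.

Let $\ell\in\rho\setminus\{p\}$. All characteristic abelian subgroups of $O_\ell(A)$ are cyclic. By P. Hall's theorem [22, (23.9)], it is a central product of a trivial or extraspecial group and a group with a cyclic subgroup of index at most 2. An extraspecial group of order $\ell^{1+2s}$ needs dimension at least $\ell^s$ to act faithfully. By (2), an $\ell$-element of $\mathrm{GL}_k(p)$ has order at most $kp^\ell$. Thus $|O_\ell(A)|=O(k^3)$.

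The product of the components of $A$ also acts homogeneously, so each of its irreducible constituents over $\overline{\mathbb F}_p$ is faithful. Such a constituent is a tensor product with one factor of dimension at least 2 for each component. There are therefore at most $\log k$ components, and each has bounded order.

The generalized Fitting subgroup $F^*$ of $A$ thus has order at most $(2k)^{O(1)}$. It contains its centralizer [22, (31.13)], so
$$|A|\le|F^*|\,|\mathrm{Aut}(F^*)|\le|F^*|^{1+\log|F^*|}\le f(k)$$
for large enough $c$. ∎

Let a group act on a set. An *$M$-tower over a point $u$* is a chain $\{u\}=U_0\subset\dots\subset U_r$ such that

- $2\le|U_{i+1}|/|U_i|\le M$;
- $U_{i+1}$ is a union of images of $U_i$;
- for each $i$, no point lies in more than $M$ distinct images of $U_i$.

We call $U_r$ the *top* of the tower.

**Lemma 6.** *If a $\rho$-group $F$ has an orbit $Fu$ of size $m$, there is an $M$-tower over $u$ with top $Fu$ and $M=2^{O((\log\log4m)^2)}$.*

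*Proof.* Take a maximal chain of blocks of imprimitivity from $\{u\}$ to $Fu$, and let $B\subset B'$ be consecutive. The stabilizer $F_{B'}$ induces a primitive group $A$ on the images of $B$ inside $B'$. A minimal normal subgroup $W=S^k$ of $A$ is transitive, and $2^k\le|A|\le m^{c_0}$.

Apply Lemma 5 to the conjugation action on $W$. Let $W_jB$ be the union of the blocks in the $W_j$-orbit of $B$. These sets increase from $B$ to $B'$. Since $W_j$ is normal in $W$, the set $W_{j+1}B$ is a disjoint union of at most $|S|$ images of $W_jB$.

An image of $W_jB$ that contains $u$ comes from an element of $F_{B'}$. It therefore equals $W'B$ for an $A$-conjugate $W'$ of $W_j$. There are at most $f(k)$ such sets, and by transitivity the same bound holds at every point. Concatenate these chains and delete repetitions. ∎

### A.3 Bridges

Let $\Gamma$ be a group of automorphisms of a connected graph with at most $n$ nodes and maximum degree at most $\Delta$. Let $\pi$ be the set of primes up to $\Delta$, fix $0<\delta\le1$, and take $\rho$ from Lemma 4. By Lemma 2, node stabilizers are $\pi$-groups. Hence $|\Gamma|_{\pi'}\le n$.

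An *$M$-bridge* between nodes $u$ and $v$ is a pair of $M$-towers for $\Gamma$, over $u$ and over $v$, whose tops $U,U'$ satisfy two conditions: $U'$ has at most $M$ images under $\Gamma_U$, and $U$ has at most $M$ images under $\Gamma_{U'}$. Every edge is a $\Delta$-bridge with towers of height zero.

**Lemma 7.** *Let $N$ be a normal subgroup of $\Gamma$, and let $\Omega$ be a set of nodes with $[\Gamma_v:N_v]\le C$ for all $v\in\Omega$. Then $\Omega$ can be colored with at most $n^\delta$ colors so that whenever $u,v$ have the same color, there is an $O(Cn^{2\delta})$-bridge between $u$ and a node of $Nv$.*

*Proof.* Take the cover of $N$ from Lemma 4. Color $v$ by a member of the cover that has a conjugate meeting $N_v$ in index at most $n^\delta$. Let $u,v$ have the same color. After replacing $v$ by a node of $Nv$, a single conjugate $F$ serves both, so
$$[\Gamma_u:F_u]\le J\quad\text{and}\quad[\Gamma_v:F_v]\le J,\qquad J=Cn^\delta.$$

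Lemma 6 gives $O(n^\delta)$-towers for $F$ with tops $Fu$ and $Fv$. We check that they are also towers for $\Gamma$. If $u\in gU_i$, then $g\in\Gamma_uF$, which is a union of at most $J$ left cosets of $F$. Each coset contributes $O(n^\delta)$ images of $U_i$ containing $u$. The same count holds at every node of $\Gamma u$, and likewise for the tower over $v$.

Finally, $|\Gamma_{Fu}|\le|Fu|\,|\Gamma_u|\le J|F|$. Since $F\le\Gamma_{Fu}$ stabilizes $Fv$, the set $Fv$ has at most $J$ images under $\Gamma_{Fu}$. The other direction is symmetric. ∎

We need the following form of [14, Corollary 2.4 (i), (ii), (v)], obtained by applying it with growth exponent $1/\delta$ at a radius of order $n^\delta$.

> There is $C=C(\delta)$ such that a group $\Gamma$ acting transitively on a connected graph with at most $n$ nodes has a normal subgroup $N$ whose orbits have diameter at most $Cn^\delta$, and for which $[\Gamma_v:N_v]\le C$ at every node.

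The constant does not depend on the degree of the graph. For an unfaithful action, take the preimage of the subgroup given in [14].

**Lemma 8.** *For some $M=O(n^{2\delta})$, any two nodes are joined by a sequence of at most $M$ bridges, each an $M$-bridge.*

*Proof.* Take $M\ge\Delta$ large enough for Lemma 7 with the constant $C(\delta)\ge1$. Let $Y$ be the graph in which two nodes are adjacent if there is an $M$-bridge between them. It is connected and $\Gamma$-invariant.

A connected graph whose nodes are covered by $s$ cliques has diameter less than $2s$, because a shortest path meets each clique at most twice. By Lemma 7 with $N=\Gamma$, the quotient $Y/\Gamma$ has diameter less than $R=2n^\delta$. Paths in a quotient lift, so every node is within $Y$-distance $R$ of a fixed orbit $\Omega$.

Let $X$ be the graph on $\Omega$ that joins nodes at $Y$-distance at most $2R+1$. It is connected, and $\Gamma$ acts on it transitively. Take $N$ from the result quoted above. By Lemma 7, $X/N$ is covered by at most $n^\delta$ cliques. Hence $X$ has diameter at most $(2+C)n^\delta$, and $Y$ has diameter $O(n^{2\delta})$. Enlarge $M$ to exceed this diameter. ∎

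### A.4 Proof of Theorem 1

Let $\Gamma=\mathrm{Aut}(G)$ and take $M$ from Lemma 8. Below, $n^{O(\delta)}$ means at most $Cn^{c\delta}$, where $c$ is absolute and $C=C(\Delta,\delta)$.

**Step 1: installing a bridge.** For each of its two towers and each level $i$, create one virtual node for every image of $U_i$. The type of this node records the bridge, the tower and the level. Add three kinds of edges:

- from each level-zero node $\{x\}$ to the real node $x$;
- between sets on consecutive levels of a tower, when one contains the other;
- between the tops $gU$ and $gU'$, for all $g\in\Gamma$.

The group $\Gamma$ acts on the result and preserves types. A virtual node has at most $M$ neighbors above it, $M^2$ below it, and $M$ across. For every $g$, the nodes $gu$ and $gv$ are now at distance $O(\log n)$.

**Step 2: small diameter.** Take a spanning tree of the quotient graph $G/\Gamma$, whose degree is at most $\Delta$. Decompose the tree recursively at centroids. Each piece has a centroid orbit and at most $\Delta$ child pieces. Each orbit lies in $O(\log n)$ pieces and is the centroid of one.

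Consider the subgraph of $G$ induced by the orbits in a piece. Each of its components meets all these orbits, and $\Gamma$ permutes the components transitively. Fix a component $G_0$. For each child piece, apply Lemma 8 to $G_0$ and the group induced on it by its stabilizer, joining a node in the child's centroid to a node in the piece's centroid.

The resulting bridges are also $M$-bridges for $\Gamma$, because an automorphism that maps a node of $G_0$ into $G_0$ stabilizes $G_0$. Install them all. Every real node is now within distance $O(M\log^2n)$ of the first centroid orbit $\Omega$.

Next fix $u\in\Omega$, and let $B\subseteq\Omega$ be nonempty with $|B|\le|\Omega|/2$. For $v\in\Omega$, the arcs $(gu,gv)$ form a digraph in which all in-degrees and out-degrees are equal. If $v$ is uniformly random, the expected fraction of arcs starting in $B$ that end outside $B$ is at least $1/2$. For some $v$, these arcs therefore reach at least $|B|/2$ new nodes.

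Starting from $B=\{u\}$, we reach more than half of $\Omega$ after $O(\log n)$ such choices. Any two images of the final set intersect, so the chosen arcs give $\Omega$ undirected diameter $O(\log n)$. For each chosen $v$, install the bridges from $u$ to $v$ given by Lemma 8.

Call the resulting graph $G_1$. The sets of a bridge lie in the piece for which it was built. Hence each real node is involved in $O(M\log n)$ bridges, and belongs to $O(M\log n)$ sets of each. So $G_1$ has $n_1=n^{1+O(\delta)}$ nodes, maximum degree $d=n^{O(\delta)}$ and diameter $D=n^{O(\delta)}$.

**Step 3: expansion.** For every ordered pair of nodes of $G_1$, including equal ones, spread weight $1/n_1$ evenly over the shortest paths between them. Let $\lambda(x)$ and $\lambda(e)$ be the total weights of the paths that use a node $x$ and an edge $e$. These quantities are $\Gamma$-invariant, $\lambda(x)\ge1$, and $\sum_x\lambda(x)\le(D+1)n_1$.

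For every $m$, fix a bounded-degree graph on $\{1,\dots,m\}$ with Cheeger constant at least an absolute constant $h_0>0$. Replace each node $x$ by a *cloud*, a copy of this graph with $m=\lceil\lambda(x)\rceil$. For each edge $xy$, join $(x,j)$ to $(y,j)$ whenever both exist. Identify $x$ with $(x,1)$, and include $j$ in the type. The result is an equivariant rewiring $G^+\supseteq G$ with $O(Dn_1)$ nodes and degree $d+O(1)$.

Consider a cut of $G^+$ with $b$ edges. Assign each node of $G_1$ to a side that holds at least half of its cloud, and call its copies on the other side *stray*. There are at most $b/h_0$ stray copies. Let $Z$ be a side whose set $Z^*$ of assigned nodes has size at most $n_1/2$.

An edge $e\in\partial Z^*$ has at least $\lambda(e)$ copies. Each copy is cut or has a stray endpoint, so
$$\Phi:=\sum_{e\in\partial Z^*}\lambda(e)\le b+db/h_0.$$
The paths between $Z^*$ and its complement have weight at least $|Z^*|$, so $|Z^*|\le\Phi$. A path that meets $Z^*$ either starts there or uses $\partial Z^*$. Therefore
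$$|Z|\le\frac b{h_0}+2\sum_{x\in Z^*}\lambda(x)\le\frac b{h_0}+2(D+1)(|Z^*|+\Phi)=O(dDb).$$
The Cheeger constant is thus $\Omega(1/(dD))$.

**Step 4: the MPNN.** Virtual nodes of one type start with equal features, like the central nodes of [1]. We first let them compute distinct names.

Real nodes use their identifiers. A level-zero node uses its type and the name of its real neighbor. A node on level $i+1$ is the union of its children, that is, of its neighbors on level $i$. The list of their names therefore identifies it within its tower.

The node broadcasts this list. Each child sorts the at most $M$ lists that it receives and broadcasts the result. The node then takes the name of its least child and appends the rank of its own list at that child. This gives distinct names of $O(\log^2n)$ bits in $O(\log n)$ layers of width $n^{O(\delta)}$.

Each copy $(x,j)$ learns the name of $x$ by flooding its cloud for $O(\log n)$ layers, and adds the index $j$. Cloud edges are recognizable because they are exactly the edges joining different indices.

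With distinct names, an MPNN layer simulates a round of a distributed algorithm, as in [4]. A feature stores the node's history and lists its outgoing messages with their senders and recipients. Using a breadth-first tree from the node with identifier 1, we renumber the virtual nodes as $n+1,\dots,|V^+|$ in $O(D+\log n)$ rounds.

Now apply [17, Corollary 1.2]. Consider an $m$-node network with distinct $O(\log m)$-bit identifiers and conductance at least $\varphi$, in which each node $v$ is the source and the destination of at most $\deg(v)$ tokens. The tokens can be delivered deterministically, with messages of $O(\log m)$ bits, in
$$\mathrm{poly}(1/\varphi)\cdot2^{O(\sqrt{\log m\log\log m})}$$
rounds.

Conductance is at least the Cheeger constant divided by the maximum degree, so here $1/\varphi=n^{O(\delta)}$. In one call, each real node $v$ sends $\iota_v$ to the node with identifier $\kappa_v$. A second call returns the labels. Depth and width are both $n^{O(\delta)}$. Taking $\delta$ to be a small multiple of $\varepsilon$ completes the proof. ∎

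### A.5 Proof of Theorem 3

Delete the set $Z$ of nodes of degree at least $n-1$, so that $w(Z)\le\mathrm{cost}/(n-1)$. Every permutation of the targets extends to an automorphism. Hence, if two targets shared a remaining component, all targets would. The stabilizer of one target would then act on that component with $\mathrm{Alt}(n-1)$ as a composition factor. This contradicts Lemma 2 with $d=n-2$.

Let $A_t$ be the component of target $t$, or the empty set if $t\in Z$. These sets are disjoint. The output of $t$ is determined by the features of $Z$ and the inputs in $A_t$.

Let $s(t)$ be the source matched to $t$. The expected number of targets with $s(t)\in A_t$ is at most 1, and we count them as correct. Now fix the identifiers. On the other targets, draw an arc from $t$ to $t'$ if $s(t)\in A_{t'}$. This digraph has no loops and out-degree at most 1, so it has a proper 3-coloring.

Let $I$ be a color class, and condition on all labels except those requested by $I$. This fixes the inputs in every $A_t$ with $t\in I$. The outputs of $I$ therefore range over at most $2^{w(Z)}$ vectors. For a fixed vector, the number of correct entries is binomial with parameters $|I|$ and $1/L$. By Hoeffding's lemma, the expected maximum over these vectors is at most
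$$\frac{|I|}L+\sqrt{\tfrac{\ln2}2\,|I|\,w(Z)}.$$
Summing over the three classes bounds the expected number of correct targets by
$$1+\frac nL+\sqrt{\tfrac{3\ln2}{2}\,n\,w(Z)}\le1+\frac nL+2\sqrt{\mathrm{cost}}.\qquad∎$$
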